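# LEAF COST AND OPTIMAL ELIMINATION IN TREE-SPARSE KKT SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recursive KKT solvers for multistage stochastic programs lose the sparsity of the node blocks on their way to the root. We ask whether inner nodes really have to cost more than leaves. Suppose that all $N$ nodes share an arbitrary sparsity pattern in which each of the $l$ dynamic equations propagates a variable of its own, and that there are no global constraints. We show that the least operation count over all symmetric elimination orders is, up to constant factors, $N$ times a *leaf cost* depending only on that pattern. This holds on every tree with $N\ge 2l$ if the dynamics are diagonal, and for general dynamics if the branching is bounded by a constant $b$ and $N>2bl$. For a portfolio model on trees of bounded branching, the optimum is of order $Nl^2$, whereas every inward node-by-node order needs order $Nl^3$. We also determine the exponent of the algebraic complexity of the regularized KKT determinant of this model.

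*Key words and phrases.* Multistage stochastic programs, local sparsity, elimination orders, algebraic complexity.

## 1. Introduction

The KKT matrix of a multistage stochastic program is sparse on two levels. Its blocks are arranged along a scenario tree, and each block has a pattern dictated by the model. Steinbach [20] exploits the first level by a recursion from the leaves to the root, at a cost linear in the number of nodes and cubic in the local dimension. He then adapts the node operations to the second level. He observes that the pivot blocks usually become dense because they collect contributions from a whole subtree, and he raises the question whether the savings in his financial example are typical.

This suggests a more precise question. *Can the whole matrix be factored as if every node were a leaf, and can any pivot order do better than that?*

Other direct methods for these matrices include tree dissection [3], tree contraction with dense blocks [19], and Riccati recursions with specialized stage operations [5]. Axehill [1] saves operations on a chain by merging consecutive stages, an idea that we use on many scales at once. General algorithms for small treewidth [8] give the cubic bound when applied to the natural tree decomposition. Minimizing the operation count is NP-hard in general [14]. For regular grids, nested dissection is optimal up to a constant [9, 11], and it extends to graphs with small separators [12]. Treewidth of graph products is studied in [10]. We know of no earlier bound that is tight for each individual local pattern.

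Under the structural conditions of Sect. 2, the answer is that the average node can be made as cheap as a leaf, and no cheaper, up to constant factors (Theorem 1). For diagonal dynamics and $N\ge2l$, the shape of the tree is therefore irrelevant: a multistage problem has the same order of cost as a two-stage problem with equally many nodes. An order within a constant factor of the optimum can be constructed from an analysis of one node. The lower bound refers to the usual symbolic model of symmetric elimination. The upper bound holds for every non-singular matrix of the given pattern.

We complement this with a lower bound for arbitrary straight-line programs that compute the determinant of the regularized KKT matrix. For connected node blocks, bounded branching and $N\ge l$, they need $\Omega(Nl^{\omega-1})$ operations, where $\omega$ is the exponent of matrix multiplication (Theorem 2). The closest result is that of Curticapean and Wang [6], who reduce dense determinants to matching sums on a square grid. We need products of two arbitrary trees, and a direct sum argument to obtain the factor $N$.

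Sect. 2 fixes the problem class and the cost model. Sect. 3 contains the lower bound and Sect. 4 the elimination order. Sect. 5 treats specific patterns and a portfolio model, Sect. 6 treats general algebraic algorithms, and Sect. 7 concludes.

## 2. Problem class

### 2.1. Tree-sparse KKT systems

Let $T$ be a rooted tree with node set $V$ and $N=|V|$. Node $j$ has parent $i=\pi(j)$ and successors $S(j)$. A *fan* is a tree of depth one. Following [20], we consider

$$
\begin{aligned}
H_jx_j+P_j^*\lambda_j-\sum_{k\in S(j)}G_k^*\lambda_k-F_j^{x*}\mu_j^x&=f_j,\\
G_jx_i-P_jx_j&=h_j,\\
F_j^xx_j&=e_j^x,
\end{aligned}\qquad j\in V. \tag{1}
$$

Here $H_j\ge0$ includes the barrier terms, and $G_jx_i$ is absent at the root. In the unknowns $(x,-\lambda,-\mu^x)$ the matrix is symmetric. Global constraints will be added in Sect. 4.4.

**Structural conditions.** We always assume the following.

* **(S1)** The blocks $H_j,G_j,P_j,F_j^x$ have dimensions and patterns independent of $j$. The unknowns of a node are indexed by a set $U$ of size $\nu$. The components of $\lambda_j$ are indexed by $D\subset U$, of size $l\ge1$.
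* **(S2)** There is an injective map $\sigma$ from $D$ to the primal indices such that $(a,\sigma(a))$ belongs to the patterns of both $G$ and $P$ for every $a\in D$.

Condition (S2) says that each dynamic equation links the old and new values of a variable of its own. The asset management example in [20] satisfies it, with columns 8 and 9. When the branching is unbounded we also use a third condition.

* **(S3)** The pattern of $G$ lies in the columns $\sigma(D)$ and is contained in the pattern of $P$.

This holds in particular for *diagonal dynamics*, where $G$ has only the entries $(a,\sigma(a))$. The patterns of $H$ and $F^x$, and the rest of $P$, are unrestricted.

**Graphs.** Let $\Gamma_0$ be the graph on $U$ defined by the patterns of $H$, $P$ and $F^x$. The graph $\mathcal K$ of (1) has vertex set $V\times U$. It consists of a copy of $\Gamma_0$ at each node, and an edge from $(j,a)$ to $(\pi(j),u)$ for each entry $(a,u)$ of $G$. The *local graph* $\Gamma$ is $\Gamma_0$ with an edge $au$ added for each such entry. The elements of $D$ are its *terminals*.

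### 2.2. Cost of elimination

For a vertex set $Y$ of a graph, let $\partial Y$ be its set of outside neighbors. Given an order of the vertices, let $C(y)$ be the component containing $y$ in the subgraph induced by $y$ and its predecessors. The column of $y$ in the symbolic triangular factor has

$$\gamma(y)=1+|\partial C(y)|$$

entries [17]. All vertices of $\partial C(y)$ come after $y$. For $p=1,2$ define

$$W_p(\mathcal G)=\min_{\text{orders}}\sum_y\gamma(y)^p .$$

Thus $W_1$ measures storage and $W_2$ measures operations. This model uses diagonal pivots and ignores cancellation. It is the natural one for regularized, quasi-definite KKT matrices, for which every order is admissible [22].

For an order of the local graph $\Gamma$, put

$$g(u)=1+|\partial C(u)|,\qquad s(u)=|C(u)\cap D|,$$

and define the *leaf costs*

$$\Lambda_p=\min_{\text{orders of }U}\ \sum_{u\in U}\bigl(g(u)+s(u)\bigr)^p. \tag{2}$$

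**Discussion.** For diagonal dynamics, $g(u)+s(u)$ is exactly the column count of $(j,u)$ when a leaf $j$ is eliminated first. In general, (2) describes a leaf in which the pattern of $G$ has been merged into $P$ and replaced by its diagonal. Each summand depends only on $u$ and its set of predecessors. Dynamic programming therefore finds a minimizer in time $2^\nu\nu^{O(1)}$, whatever the tree.

## 3. Lower bound

We work with a product graph $\Pi=\Pi(T,\Gamma)$ on $V\times U$. It has a copy of $\Gamma$ on each *slice* $\{j\}\times U$, and a copy of $T$ on each *fiber* $V\times\{a\}$ with $a\in D$. This definition and (2) make sense for any graph $\Gamma$ with $l$ terminals.

The next proof refines the classical row and column argument for grids [11] into a bound for individual column counts.

**Lemma 1.** *For every tree, $W_p(\Pi)\ge(N-l)\Lambda_p$.*

*Proof.* Assume $N>l$. Both $W_p$ and $\Lambda_p$ are additive over the components of $\Gamma$, so we may assume that $\Gamma$ is connected. Fix an order of $\Pi$ and sort the slices by their last vertices. Let $j$ index one of the first $N-l$ slices, and let $C_j,g_j,s_j$ refer to the order induced on it. It suffices to prove that $y=(j,u)$ satisfies

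$$\gamma(y)\ge g_j(u)+s_j(u).$$

We have $\{j\}\times C_j(u)\subseteq C(y)$ and $\{j\}\times\partial C_j(u)\subseteq\partial C(y)$. It remains to find $s_j(u)$ further vertices of $\partial C(y)$.

Suppose that $C(y)$ contains no complete fiber. The fiber of each $a\in C_j(u)\cap D$ is connected and meets $C(y)$, so it meets $\partial C(y)$. This gives $s_j(u)$ vertices, which are new because $a\notin\partial C_j(u)$.

Otherwise $C(y)$ meets every slice. Each of the last $l$ slices is connected and contains a vertex after $y$, so it meets $\partial C(y)$. This gives $l\ge s_j(u)$ vertices outside slice $j$. ∎

For a fan, eliminating the leaves first gives

$$W_p(\Pi)\le(N-1)\Lambda_p+\nu^{p+1}. \tag{3}$$

Hence the coefficient $\Lambda_p$ in Lemma 1 is exact.

To pass between $\Pi$ and $\mathcal K$ we use embeddings. An *embedding with load $c$* of $\mathcal G$ in $\mathcal H$ assigns to each vertex $y$ of $\mathcal G$ a nonempty connected set $\phi(y)$ in $\mathcal H$. The sets of adjacent vertices must intersect or be adjacent, and no vertex may lie in more than $c$ sets. Minors are the case $c=1$.

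**Lemma 2.** *Such an embedding implies $W_p(\mathcal G)\le c^{p+1}W_p(\mathcal H)$.*

*Proof.* Given an order of $\mathcal H$, let $t(y)$ be the last vertex of $\phi(y)$. Order $\mathcal G$ by $t(y)$, breaking ties arbitrarily.

Fix $y$ and put $t=t(y)$. The union of the sets $\phi(z)$ with $z\in C(y)$ is connected and has last vertex $t$, so it lies in $C(t)$. For $z\in\{y\}\cup\partial C(y)$, the set $\phi(z)$ therefore meets $C(t)\cup\partial C(t)$. It is connected and contains $t$ or a later vertex, so it meets $\{t\}\cup\partial C(t)$. Thus $\gamma(y)\le c\,\gamma(t)$. Each $t$ occurs for at most $c$ vertices $y$. ∎

## 4. Elimination algorithm

The algorithm does not finish one node before starting on its parent. Instead, each local unknown is eliminated over pieces of the tree whose size is adapted to that unknown.

### 4.1. Ranking the tree

We use a standard multilevel partition into pieces with two neighbors, cf. [7].

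**Lemma 3.** *There are integer ranks $\rho(j)\ge0$ such that, for every $k\ge0$:*

1. *at most $2N/2^k$ nodes have rank $k$;*
2. *each component of the forest of nodes of rank at most $k$ has fewer than $2^{k+1}$ nodes, at most two neighbors, and at most two nodes of rank $k$.*

*Proof.* Proceed in rounds $k=\lfloor\log_2N\rfloor,\dots,0$. The invariant before round $k$ is that every component $K$ of unranked nodes has $|K|<2^{k+1}$ and $|\partial K|\le2$.

If $|K|\ge2^k$, give rank $k$ to a centroid of $K$. If such a $K$ has two neighbors, also give rank $k$ to the node nearest to the centroid on the path joining them. The new components have at most $|K|/2$ nodes. They have at most two neighbors, since the only possible branching point between the centroid and the old neighbors has been ranked. At most $N/2^k$ components are split in this round. After round 0 no node is unranked. ∎

### 4.2. The order

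Fix any order of $U$. Call $v$ an *ancestor* of $u$ if $u\in C(v)$, allowing $v=u$. The sets $C(v)$ are nested or disjoint, so the ancestors of $u$ form a chain. Let $d(u)$ be their number. The vertices of $\partial C(u)$ are proper ancestors of $u$, whence $g(u)\le d(u)$. Define

$$\kappa(u)=\left\lfloor\log_2\max\{1,\ s(u)/d(u)\}\right\rfloor .$$

This number does not decrease when we pass to an ancestor.

Give $(j,u)$ the *level* $\max\{\kappa(u),\rho(j)\}$ if $u\in D$, and the level $\kappa(u)$ otherwise. **Order $\Pi$ by level, then by the local order of $u$, and then arbitrarily.**

**Lemma 4.** *For every tree, this order satisfies*

$$\sum_y\gamma(y)^2\le880\,N\sum_u\bigl(g(u)+s(u)\bigr)^2,$$

$$\sum_y\gamma(y)\le20(1+\log_2l)\,N\sum_u\bigl(g(u)+s(u)\bigr).$$

*Proof.* Let $y=(j,u)$ have level $k$. If $\rho(j)\le k$, let $K$ be the component containing $j$ in Lemma 3(2). Otherwise let $K=\{j\}$. Edges between slices join terminals, and terminals at nodes of rank above $k$ come after $y$. Hence $C(y)\subseteq K\times U$.

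(a) *Vertices with $k=\kappa(u)$.* All copies of proper ancestors of $u$ come after $y$, so $C(y)\subseteq K\times C(u)$.

If $\rho(j)>k$, then $C(y)$ contains no terminal. Its boundary lies in slice $j$ and consists of copies of vertices in $\partial C(u)$ or $C(u)\cap D$. Thus $\gamma(y)\le g(u)+s(u)$.

If $\rho(j)\le k$, then all of $K\times(C(u)\setminus\{u\})$ precedes $y$. Consequently

$$\{y\}\cup\partial C(y)\subseteq\bigl[K\times(\{u\}\cup\partial C(u))\bigr]\cup\bigl[\partial K\times(C(u)\cap D)\bigr].$$

Since $g(u)\le d(u)$, we have $2^kg(u)\le\max\{g(u),s(u)\}$. In both cases,

$$\gamma(y)\le2^{k+1}g(u)+2s(u)\le4\bigl(g(u)+s(u)\bigr).$$

These vertices contribute at most $16N\sum(g+s)^2$ to the first sum and $4N\sum(g+s)$ to the second.

(b) *The remaining vertices.* Here $u=a\in D$ and $k=\rho(j)>\kappa(a)$. Let $e=e_k(a)$ be the number of ancestors $v$ of $a$ with $\kappa(v)\ge k$. Let $u'$ be the highest ancestor with $\kappa(u')<k$. Then $d(u')=e+1$, and therefore

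$$s(u')<2^k(e+1). \tag{4}$$

All copies of proper ancestors of $u'$ come after $y$, so $C(y)\subseteq K\times C(u')$. This product has at most $|K|e+2s(u')$ neighbors. Its own vertices have level below $k$, except for the terminals at the at most two nodes of rank $k$. Hence

$$\gamma(y)\le2^{k+1}e+4s(u'). \tag{5}$$

(c) *Summation for $e\ge1$.* By (4) and (5), $\gamma(y)\le10\cdot2^ke$. For a fixed terminal $a$, Lemma 3(1) bounds the contribution to the first sum by

$$200N\sum_{k\ge1}2^ke_k(a)^2 .$$

The ancestors counted by $e_k(a)$ have $d$-values $1,\dots,e_k(a)$, so $e_k(a)^2$ is at most twice the sum of these values. It follows that

$$\sum_{k\ge1}2^ke_k(a)^2\le\sum_{v:\,a\in C(v)}2d(v)\sum_{k=1}^{\kappa(v)}2^k\le4\sum_{v:\,a\in C(v)}s(v).$$

Summing over $a$ counts each $v$ exactly $s(v)$ times. The total is at most $800N\sum_vs(v)^2$. The contribution to the second sum is at most

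$$20N\sum_a\sum_{k\ge1}e_k(a)=20N\sum_vs(v)\kappa(v)\le20N\log_2l\,\sum_vs(v).$$

(d) *Summation for $e=0$.* Now $u'$ is the last vertex of a component of $\Gamma$. Let that component have $s$ terminals. Then $2^k>s$ and $\gamma(y)\le4s$. At most $4N/s$ nodes have such a rank, so the component accounts for at most $4N$ vertices $y$. They contribute at most $64Ns^2$ and $16Ns$ to the two sums.

Adding (a), (c) and (d) proves the lemma. ∎

### 4.3. Optimality

**Theorem 1.** *Assume (S1) and (S2). There is an absolute constant $c_0$ with the following properties.*

*(i) If (S3) holds, then for every tree with $N\ge2l$,*

$$\tfrac1{16}N\Lambda_2\le W_2(\mathcal K)\le c_0N\Lambda_2 .$$

*(ii) If every node has at most $b$ successors and $N>2bl$, then*

$$\tfrac1{32b}N\Lambda_2\le W_2(\mathcal K)\le c_0b^3N\Lambda_2 .$$

*The same bounds hold for $W_1$ and $\Lambda_1$, with an additional factor $1+\log_2l$ on the right. The upper bounds need no condition on $N$.*

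*Proof.* By Lemmas 1, 2 and 4, it suffices to give embeddings in both directions. Vertices not mentioned are mapped to themselves. Recall that $a\sigma(a)$ is an edge of $\Gamma_0$.

(i) Here $\Gamma=\Gamma_0$. Embed $\mathcal K$ in $\Pi$ by

$$(i,\sigma(a))\mapsto(\{i\}\cup S(i))\times\{a,\sigma(a)\}.$$

The load is 3. An edge from $(i,\sigma(a))$ to $(j,a')$ with $j\in S(i)$ is realized in slice $j$.

Embed $\Pi$ in $\mathcal K$ by $(j,a)\mapsto\{(j,a),(j,\sigma(a))\}$. The load is 2, and the entries $(a,\sigma(a))$ of $G$ realize the fiber edges. Thus $8W_p(\mathcal K)\ge(N-l)\Lambda_p\ge N\Lambda_p/2$.

(ii) Embed $\mathcal K$ in $\Pi$ by $(j,a)\mapsto\{(j,a),(\pi(j),a)\}$ for non-root nodes $j$. The load is at most $b+1$.

For the converse, let $T^\circ$ be the tree of non-leaf nodes. Its size satisfies $N^\circ\ge(N-1)/b\ge\max\{2l,N/(2b)\}$. Choose one successor $j'$ of each of its nodes $j$, and map

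$$(j,a)\mapsto\{(j,a),(j,\sigma(a)),(j',a)\}.$$

This embeds $\Pi(T^\circ,\Gamma)$ in $\mathcal K$ with load 2. The three vertices realize the edges of $\Gamma_0$, the fiber edges to successors, and the edges due to $G$, respectively. Thus $8W_p(\mathcal K)\ge N^\circ\Lambda_p/2$. ∎

All steps of the upper bound are constructive. In case (i), or in case (ii) with fixed $b$, a local order within a factor $\alpha$ of $\Lambda_2$ yields a global order within a factor $O(\alpha)$ of $W_2(\mathcal K)$.

### 4.4. Zero pivots and global constraints

Without regularization, the order may meet zero pivots. We handle them by the delayed-row technique used in [8], charging the work to individual column counts.

**Lemma 5.** *Given any order of its graph, a non-singular symmetric matrix can be factored with $1\times1$ and $2\times2$ pivots in $O(\sum\gamma^2)$ arithmetic operations. The factors have $O(\sum\gamma)$ entries.*

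*Proof.* Visit the indices in order. Call a visited but uneliminated index *delayed*. We maintain that the current Schur complement vanishes on the principal block of delayed indices. At $y$, apply the first applicable rule.

1. If a delayed row $z$ has a nonzero in column $y$, take the first such $z$ and pivot on $\{z,y\}$.
2. If the diagonal entry of $y$ is nonzero, pivot on it.
3. Delay $y$.

The pivot in rule 1 is non-singular, and the $(y,y)$ entry of its inverse is zero. The other delayed rows vanish in column $z$, so their principal block remains zero. Rules 2 and 3 also preserve the invariant.

The uneliminated rows indexed by $C(y)$ are supported in $C(y)\cup\partial C(y)$. The delayed ones among them are therefore supported in $\{y\}\cup\partial C(y)$. They are linearly independent, so there are at most $\gamma(y)$ of them. Hence the step involves at most $2\gamma(y)$ rows and columns. No delayed index remains at the end, since it would give a zero row. ∎

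The regularity conditions of [20] imply non-singularity, so the upper bounds of Theorem 1 apply under those conditions. Multipliers of $m$ global constraints can be placed last. Every column count then grows by at most $m$, and the total cost becomes $O(N\Lambda_2+N\nu m^2+m^3)$, with $b$ fixed in case (ii).

**A priori pivoting.** Each test above asks whether some principal submatrix of the KKT matrix is singular. Let $A$ be the constraint matrix, and let the submatrix have primal indices $I$ and constraint indices $J$. Since $H\ge0$, it is non-singular exactly when $A_{JI}$ has full row rank and $\ker H\cap\ker A_J$ contains no nonzero vector supported in $I$.

The pivot sequence thus depends only on $A$ and $\ker H$, and $\ker H$ does not depend on the positive barrier weights. For linear or quadratic objectives, one sequence serves all interior point iterations, as desired in [20]. This statement concerns exact arithmetic.

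## 5. Local sparsity

### 5.1. General discussion

We first quantify the loss of sparsity in the inward recursion.

**Lemma 6.** *Let $\Gamma_0$ be connected. An order that eliminates each node completely before starting on its parent has $\sum_u\gamma(j,u)^2\ge l^3/3$ at every non-leaf node $j$.*

*Proof.* For $k\in S(j)$, the connected set $\{k\}\times U$ precedes, and is adjacent to, all $l$ vertices $(j,\sigma(a))$. Their column counts are therefore at least $l,l-1,\dots,1$. ∎

The leaf cost, in contrast, is governed by separators of $\Gamma$.

**Lemma 7.** *(i) If at least $\beta$ vertices must be removed from $\Gamma$ to leave no component with more than $l/2$ terminals, then $\Lambda_2\ge\beta l^2/4$.*

*(ii) Suppose that every $n$-vertex subgraph of $\Gamma$ can be split into components of size at most $n/2$ by removing at most $wn^\alpha$ vertices, where $\alpha\ge0$. Then $\Lambda_2=O(w\nu^{2+\alpha})$.*

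*Proof.* (i) In any order, the vertices with $s(u)>l/2$ form a set whose removal has the stated effect.

(ii) Nested dissection gives

$$\sum_u|C(u)|^2\le w\nu\sum_{t\ge0}(2^{-t}\nu)^{1+\alpha}\le2w\nu^{2+\alpha}.$$

Counting triples $(u,v,v')$ with $u\in C(v)$ and $v\in C(v')$ shows that $\sum d(u)^2\le2\sum|C(u)|^2$. Now use $g\le d$ and $s(u)\le|C(u)|$. ∎

Suppose that the unknowns form $l$ connected groups of bounded size, each with one terminal, apart from the multipliers of any dense local constraints. Theorem 1, Lemma 7 and the standard separator sizes give the following orders of magnitude.

| Coupling of the groups in $\Gamma$ | Optimal operations per node |
|---|---|
| connected, of bounded treewidth (e.g. banded) | $\Theta(l^2)$ |
| only through $w$ dense constraints, $1\le w\le l/2$ | $\Theta(wl^2)$ |
| cubical mesh of fixed dimension $d$ | $\Theta(l^{3-1/d})$ |
| expander or complete graph | $\Theta(l^3)$ |

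Some dependence on $b$ in Theorem 1(ii) is unavoidable. Let $H$ and $P$ be square and diagonal, omit local constraints, and give $G$ the pattern of a bounded-degree expander with full diagonal. Then $W_2(\mathcal K)=O(Nl+l^3)$ on a fan, but $W_2(\mathcal K)=\Theta(Nl^3)$ on a chain with $N>2l$.

### 5.2. An application example

Consider $l$ assets with holdings $x_j^a$, purchases $x_j^{a+}$, sales $x_j^{a-}$, returns $r_j^a$, transaction cost rate $\theta\in(0,1)$ and wealth $x_j^0$. The constraints are bounds and

$$
\begin{gathered}
r_j^ax_i^a-x_j^a+x_j^{a+}-x_j^{a-}=h_j^a,\qquad a=1,\dots,l,\\
\sum_a\bigl((1+\theta)x_j^{a+}-(1-\theta)x_j^{a-}\bigr)=e_j,\qquad x_j^0=\sum_ax_j^a .
\end{gathered}\tag{6}
$$

Let the objective be convex and separable in these variables, as is the negative expected utility of wealth. The dynamics are diagonal, in line with the decoupling of positions emphasized in [20].

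The graph $\Gamma=\Gamma_0$ is connected, and removing the two local multipliers leaves components with at most four vertices. Hence $\Lambda_2=\Theta(l^2)$ and $\Lambda_1=\Theta(l)$.

**Operations.** On every tree with $N\ge2l$, the optimal count is $\Theta(Nl^2)$. For bounded branching, Lemma 6 shows that every inward node-by-node order is worse by a factor of order at least $l$.

**Memory.** Here the shape of the tree matters. Write $\square$ for the Cartesian product of graphs.

**Lemma 8.** *If $\Gamma_0$ is connected, then $\mathcal K$ has a minor $T\square R$, where $R$ is a tree with $l$ vertices.*

*Proof.* Extend the pairs $\{a,\sigma(a)\}$ to a partition of $U$ into $l$ sets that are connected in $\Gamma_0$. Contract them in every slice and keep a spanning tree of the quotient. The edges between slices are supplied by (S2). ∎

For (6) with $N\ge2l$, Theorem 1 gives storage $O(Nl\log l)$ on every tree. On a fan, (3) and Lemma 2 improve this to $O(Nl)$.

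On a chain the logarithm is necessary. Take $\lfloor N/h\rfloor$ disjoint subpaths with $h=\lfloor l/2\rfloor$ nodes each. Apply Lemma 1 to the product of each subpath with $R$, using $R$ as the tree and the subpath as a local graph with $h$ terminals. In any order of a path, $C(u)\setminus\{u\}$ has at most two components. Thus fewer than $2^t$ vertices have $d(u)\le t$, and $\sum s(u)=\sum d(u)=\Omega(h\log h)$. Each product needs storage $\Omega(l^2\log l)$, so $W_1(\mathcal K)=\Omega(Nl\log l)$.

## 6. General algebraic algorithms

One might hope to escape the lower bound through changes of basis, low-rank updates or fast matrix multiplication. To cover such methods, we use the fact that a triangular factorization yields the determinant at negligible extra cost.

Let $f$ be the determinant of the generic symmetric matrix with graph $\mathcal K$. All its diagonal entries are indeterminates, which corresponds to allowing diagonal primal and dual regularization. We count operations in straight-line programs using $+,-,\times,/$ and arbitrary constants. Such a program computes $f$ as soon as it is correct on an open set of quasi-definite matrices.

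**Theorem 2.** *Assume (S1) and (S2). Let $\Gamma_0$ be connected, let $N\ge l$, and let every node have at most $b\ge1$ successors.*

*(i) Computing $f$ requires at least $c_1Nl^{\omega-1}/b$ operations, where $c_1>0$ is absolute.*

*(ii) If $b$, $\nu/l$ and the treewidth of $\Gamma$ are bounded, then $O(Nl^{\omega-1+\epsilon})$ operations suffice for every $\epsilon>0$.*

For the lower bound we use two published results.

* If a rational function can be computed in $L$ operations, then its gradient can be computed in $O(L)$ operations [2].
* If the direct sum of $q$ tensors of $r\times r$ matrix multiplication has border rank $B>q$, then $B\ge qr^\omega$ [18].

*Proof.* The polynomial $f$ depends on at least $2N$ variables, which settles (i) for $l<90$. Assume $l\ge90$.

(a) *A complexity measure.* Say that a polynomial $\psi$ has *cubic rank* at most $B$ if the third derivative of $\log\psi$ has border rank at most $B$ at every complex point where $\psi\ne0$. This property is preserved by affine substitutions, scalar multiples, and limits of polynomials of bounded degree.

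If $f$ can be computed in $L$ operations, its cubic rank is $O(L)$. Indeed, $\nabla f/f$ can be computed in $O(L)$ operations. Following Strassen [21], expand this computation to second order at a point where it is defined. Each operation adds at most one product of two linear forms to the span of the quadratic terms. All slices of the third derivative of $\log f$ therefore lie in the span of $O(L)$ rank-one matrices. Such points are dense, and the border rank bound extends by continuity.

The bound passes to the generic symmetric determinant of every minor of $\mathcal K$. Deletions are substitutions. To contract an edge $yz$, add $t(e_y-e_z)(e_y-e_z)^*$ to the matrix, divide the determinant by $t$, and let $t\to\infty$. The limit is the determinant of the quadratic form with the two variables identified. By Lemma 8 we may thus work in $T\square R$.

(b) *Subtrees and sites.* Repeatedly cut off a minimal rooted subtree of $T$ with at least $l$ nodes. Each has at most $bl$ nodes, so we obtain $q\ge N/((b+1)l)$ disjoint subtrees. Let $T'$ be one of them.

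A *site* of a tree is either a vertex of degree one or a path of five vertices of degree two. A tree with $n\ge2$ vertices has at least $n/15$ disjoint sites. To see this, suppose it has $n_1$ vertices of degree one. It has fewer than $n_1$ vertices of degree above two, and its vertices of degree two form fewer than $2n_1$ paths. These contain at least $(n-10n_1)/5$ disjoint sites, and $\max\{n_1,(n-10n_1)/5\}\ge n/15$.

Put $r=\lfloor l/45\rfloor\ge2$. Choose $3r$ disjoint sites $\alpha$ in $T'$ and $3r$ disjoint sites $\beta$ in $R$, with centers $c_\alpha$ and $c_\beta$.

(c) *A dense determinant in $T'\square R$.* Call $\{c_\alpha\}\times R$ a row and $T'\times\{c_\beta\}$ a column. We shall make each row carry a single variable $\xi_\alpha$ and each column a single variable $\eta_\beta$, with quadratic form $2\sum X_{\alpha\beta}\xi_\alpha\eta_\beta$.

A row and a column share one vertex. If $\alpha$ is a single vertex, remove the shared vertex from the column. If only $\beta$ is a single vertex, remove it from the row. Rows and columns remain connected, since they lose only vertices of degree one. The row and the column are now adjacent, and an edge between them carries $X_{\alpha\beta}$.

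Otherwise $\alpha\times\beta$ is a $5\times5$ grid, in which we place the classical crossover made of three additions, cf. [15]. Contract the central cross of five vertices to a new variable $z$. This cuts the row and the column into two pieces each. Join the three middle vertices of each side of the grid to the piece arriving there, and call the pieces $\xi',\eta',\xi'',\eta''$ in cyclic order.

Each corner of the inner $3\times3$ grid is adjacent to $z$ and to two consecutive pieces. Use three of these corners as multipliers for the constraints

$$z=\xi'+\eta',\qquad z=\eta'+\xi'',\qquad z=\xi''+\eta''.$$

They determine $z$ and force $\xi'=\xi''$ and $\eta'=\eta''$. The outer corner between $\xi'$ and $\eta'$, merged into $\xi'$, supplies the edge for $X_{\alpha\beta}$.

After treating all pairs, contract every piece, delete unused vertices, and set unused entries to zero. The constraints are independent, because each $z$ belongs to one crossing and the identifications of pieces form a forest. Their null space is parametrized by $(\xi,\eta)$. A determinant bordered by fixed independent constraints is a nonzero constant times the determinant of the restricted form. We have therefore obtained a nonzero multiple of $(\det X)^2$ for an arbitrary $3r\times3r$ matrix $X$.

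(d) *Conclusion of (i).* Do this independently in all $q$ subtrees, and substitute

$$X=\begin{pmatrix}I&X_1&0\\0&I&X_2\\X_3&0&I\end{pmatrix},\qquad\det X=\det(I+X_1X_2X_3).$$

At the origin, the cubic term of the logarithm is twice the sum of $q$ independent copies of $\operatorname{tr}(X_1X_2X_3)$. Restricting the three arguments of the third derivative to the $X_1$, $X_2$ and $X_3$ directions gives the direct sum of $q$ matrix multiplication tensors. Its border rank is at least $qr^2>q$, hence at least $qr^\omega$. By (a), $L=\Omega(qr^\omega)$, as claimed.

(e) *Proof of (ii).* Fix $\tau>\omega$. Generic determinants and Schur complements of order $n$ cost $O(n^\tau)$ operations [4]. By Lemma 3, removing $O(N/\nu)$ nodes from $T$ leaves components $K$ with at most $\nu$ nodes and at most two neighbors. There are $O(N/\nu)$ components, since $b$ is bounded.

We eliminate each $K\times U$ by nested dissection. By iterating balanced separators, a graph of bounded treewidth with at most $\nu$ vertices can be split into two non-adjacent parts, each of at most half its size, by removing $O(\log\nu)$ vertices. Split both factors in this way and recurse on the four resulting boxes. These are mutually non-adjacent, because an edge of $\mathcal K$ projects to an edge or a vertex in both $T$ and $\Gamma$.

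At depth $t$ there are at most $4^t$ boxes. Their sides have at most $2^{-t}\nu$ vertices and $O(\log^2\nu)$ neighbors. The separator and boundary of a box thus have $O(2^{-t}\nu\log^4\nu)$ vertices. Since $\tau>2$, the cost for $K$ is $O(\nu^\tau\log^{4\tau}\nu)$.

The removed nodes now form a forest of dense blocks of order $\nu$, costing $O(\nu^\tau)$ each. Choosing $\tau<\omega+\epsilon$ completes the proof. ∎

**Two stages versus many.** For model (6) on trees of bounded branching with $N\ge l$, Theorem 2 gives the complexity $Nl^{\omega-1+o(1)}$.

On a fan, eliminating a leaf produces a diagonal update and a factored rank-two update of the root block in $O(l)$ operations. The rank-two updates sum to a single product of an $l\times2(N-1)$ matrix with a $2(N-1)\times l$ matrix. For every $\epsilon>0$ there is an integer $k\ge2$ such that an $l\times l^k$ by $l^k\times l$ product costs $O(l^{k+1+\epsilon})$ [13]. The root costs $O(l^3)$, so for $N\ge l^k$ the total is $O(Nl^{1+\epsilon})$.

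For large trees, the optimal exponent of $l$ per node in this model is therefore $1$ with two stages and $\omega-1$ with bounded branching. These exponents agree if and only if $\omega=2$. The bound $\omega\le9/4$ announced in [16] would limit their difference to $1/4$.

## 7. Conclusions

Under the hypotheses of Theorem 1, the optimal elimination cost of a tree-sparse KKT system is determined, up to constants, by a single node. The extra work caused by dense blocks near the root can be avoided by changing the order, without strengthening the regularity conditions. For the automatic sparsity analysis envisaged in [20], the quantity to minimize is the leaf cost (2).

Our constants are not optimized, and we have neither run numerical experiments nor analyzed rounding errors. Theorem 2 concerns determinants and hence factorizations, and it gives no lower bound for solving with a single right hand side. A characterization like Theorem 1 for trees much smaller than $l$ remains open.
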